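\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tk}{\mathcal{T}_{k}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{A Short Convergence Proof for Sparse and Adaptive Stochastic Gradient, with the Exact Range of Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SASG algorithm of Deng, Li, Sun and Lu saves communication in distributed learning by sparsifying gradients and by skipping uploads. Its convergence theorem gives an explicit $\mathcal{O}(1/\sqrt{T})$ bound for properly selected weights in the skipping rule, without saying which weights are proper. In this paper, we identify these weights and prove the theorem for all of them, with the original assumptions, learning rate and constants. The proof observes that proper weights make the uploads periodic, and then applies the smoothness inequality once per period. It needs no Lyapunov function and no estimate of stale gradient differences. The range of weights cannot be enlarged: for every other choice, SASG fails to converge on a convex problem in one variable. In particular, the theorem is false if it is read as covering all nonnegative weights.
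\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{T}{raining} a model on data held by $M$ workers leads to the problem
\begin{equation}
\label{problem}
\min_{\omega\in\mathbb{R}^{d}}~F(\omega):=\frac{1}{M}\sum_{m=1}^{M}F_{m}(\omega),
\end{equation}
where $F_{m}(\omega):=\E[f_{m}(\omega;\xi_{m})]$ and $\xi_m$ is a random sample of worker $m$. The losses may be nonconvex, and $F^{*}$ denotes the minimum of $F$. In distributed stochastic gradient descent (SGD), each worker sends a dense vector to a server at each iteration. The SASG algorithm of Deng et al.~\cite{sasg} sends only $k$ coordinates. It also lets a worker stay silent when a test with weights $\alpha_{1},\dots,\alpha_{D}$ is passed, and the server then reuses that worker's last message.

The main result of \cite{sasg}, Theorem 1 there, bounds the average squared gradient norm over $T$ iterations by an explicit quantity of order $1/\sqrt{T}$, provided that the weights are ``selected properly''. Its proof uses four lemmas, a Lyapunov function with $D$ memory terms, and a system of equations for their coefficients. This suggests a question: \emph{for which weights does the bound hold, and how little is needed to prove it for all of them?}

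\smallskip
\noindent\textbf{Contributions.}
Let $\ell$ be the largest smoothness constant of the sample losses. The answer is governed by the condition
\begin{equation}
\label{proper}
\alpha_{1}+\dots+\alpha_{r}\ \ge\ M^{2}\ell^{2}r^{2}\qquad(1\le r<D).
\end{equation}
\begin{itemize}
\item Under \eqref{proper}, we give a short, self-contained proof of the bound of \cite{sasg}, for every $T$, $M$, $D$ and $k$ and with the same constants (Theorem~\ref{thm:main}). The whole proof is in Sections~\ref{pf:schedule}--\ref{pf:main}.
\item We show that \eqref{proper} is necessary, even for convergence without a rate (Theorem~\ref{thm:sharp}). This result is not used in the proof of Theorem~\ref{thm:main}. It certifies that no valid choice of weights has been left out.
\end{itemize}
Condition \eqref{proper} does not appear in \cite{sasg}. The argument given there would, if correct, apply to all nonnegative weights. We do not prove that broader statement, because Theorem~\ref{thm:sharp} refutes it. Remark~\ref{rem:gap} locates the steps that fail.

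\smallskip
\noindent\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$. For a random vector $X$ and $p\in\{1,2\}$, we write $\|X\|_{p}:=(\E\|X\|^{p})^{1/p}$. The indicator of an event $A$ is $\mathbf{1}_{A}$.

\section{Related work}
\label{sec:related}
SASG combines two lines of research, and our proof borrows from both.

\subsection{Communication bit reduction}
Stich et al.~\cite{stich} analyzed top-$k$ sparsification with error feedback, and Karimireddy et al.~\cite{ef} treated nonconvex objectives. Both bound the compression error by a geometric series and study an error-corrected sequence, following the perturbed iterate method of Mania et al.~\cite{mania}. Stich and Karimireddy~\cite{framework} extended this approach to delays and local steps. Basu et al.~\cite{basu} combined error feedback with infrequent communication. Our Lemmas~\ref{lem:track} and~\ref{lem:descent} adapt the technique of \cite{stich,ef}, which \cite{sasg} also uses, to messages that are applied $D$ times.

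\subsection{Communication round reduction}
Lazy aggregation was introduced by Chen et al.~\cite{lag}, who also observed that a worker whose smoothness constant is small relative to the weights uploads rarely. Lemma~\ref{lem:schedule} is a sharp form of that observation for SASG. The test used by SASG is the rule LASG-WK2 of Chen, Sun and Yin~\cite{lasg}, whose analysis also rests on a Lyapunov function with memory. Richt\'arik et al.~\cite{3pc} gave a simple theory of lazy aggregation with compression, but for exact gradients and a different update.

One-dimensional examples are a familiar way to expose a biased update, as in \cite{reddi} for Adam and \cite{ef} for signSGD. Delays that depend on the data have been studied for asynchronous SGD by Dahan et al.~\cite{dahan}. We know of no other proof of the SASG theorem than the one in \cite{sasg}, and of no earlier characterization of its weights.

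\section{Algorithm description}
\label{sec:algo}
This section recalls the method of \cite{sasg} and explains the idea behind \eqref{proper}.

\subsection{SASG method}
Fix a learning rate $\gamma>0$, a maximum delay $D\ge1$, weights $\alpha_{1},\dots,\alpha_{D}\ge0$ and an integer $1\le k<d$. The operator $\Tk$ keeps $k$ coordinates of largest absolute value and sets the others to zero. Worker $m$ holds an error vector $e_{m}^{t}$, with $e_{m}^{0}=0$. At iteration $t$ it draws $\xi_m^t$ and forms
\begin{equation*}
g_{m}^{t}:=\gamma\nabla f_{m}(\omega^{t};\xi_{m}^{t})+e_{m}^{t}.
\end{equation*}
Every worker uploads at $t=0$, when the server has nothing to reuse, and we put $\omega^{t}:=\omega^{0}$ for $t<0$. At $t\ge1$, a worker whose last upload was at $t-\tau$ stays silent if $\tau<D$ and
\begin{equation}
\label{test}
\begin{split}
&\|\nabla f_{m}(\omega^{t};\xi_{m}^{t})-\nabla f_{m}(\omega^{t-\tau};\xi_{m}^{t})\|^{2}\\
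&\qquad\le\frac{1}{M^{2}}\sum_{i=1}^{D}\alpha_{i}\|\omega^{t+1-i}-\omega^{t-i}\|^{2}.
\end{split}
\end{equation}
A silent worker keeps $e_{m}^{t+1}=e_{m}^{t}$. Any other worker uploads $\Tk(g_{m}^{t})$ and sets $e_{m}^{t+1}=g_{m}^{t}-\Tk(g_{m}^{t})$. With $s_{m}(t)\le t$ the time of the latest upload of worker $m$, the server computes
\begin{equation}
\label{scheme}
\omega^{t+1}=\omega^{t}-\frac{1}{M}\sum_{m=1}^{M}\Tk\big(g_{m}^{s_{m}(t)}\big).
\end{equation}

\subsection{Motivation for the weight condition}
The test \eqref{test} looks at the very sample that would be uploaded. If the test can fail, it can favor some samples over others. Both of its sides scale like $\gamma^{2}$, so a small learning rate does not remove this bias. Between uploads, however, \eqref{scheme} moves along a line at constant speed. This makes it easy to decide when the test cannot fail, and the answer is \eqref{proper}.

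\section{Theoretical analysis}
\label{sec:analysis}
We state the assumptions, three lemmas and the two theorems. The proofs follow in Section~\ref{sec:proof}.

\subsection{Assumptions}
The assumptions are those of \cite{sasg}. The bounds hold for all $m$ and all $\omega\in\mathbb{R}^d$.
\begin{assumption}[Smoothness]
\label{amp:1}
The gradient of each $f_{m}(\cdot;\xi)$ is $L_{m}$-Lipschitz, and $\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Moment boundedness]
\label{amp:2}
The samples of different iterations are independent, $\E\nabla f_{m}(\omega;\xi_{m}^{t})=\nabla F_{m}(\omega)$, and $\E\|\nabla f_{m}(\omega;\xi_{m}^{t})-\nabla F_{m}(\omega)\|^{2}\le\sigma_{m}^{2}$.
\end{assumption}
\begin{assumption}[Gradient boundedness]
\label{amp:3}
$\E\|\nabla f_{m}(\omega;\xi_{m}^{t})\|\le B_{m}$.
\end{assumption}

Put $\ell:=\max_{m}L_{m}$, and call the weights \emph{proper} if they satisfy \eqref{proper}. As in \cite{sasg}, let $\sigma^{2}:=\sum_{m}\sigma_{m}^{2}$, $B^{2}:=\sum_{m}B_{m}^{2}$ and $\delta:=k/d$. We abbreviate
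\begin{gather*}
V:=\sigma^{2}/M,\qquad W:=B^{2}/M,\qquad h:=LD\gamma,\\
q:=\sqrt{1-\delta},\qquad \rho:=q/(1-q).
\end{gather*}

\subsection{Technical lemmas}
In this subsection, Assumptions \ref{amp:1}--\ref{amp:3} hold and the weights are proper. The first lemma is the only place where the test enters the convergence proof.

\begin{lemma}
\label{lem:schedule}
Every worker uploads exactly at the multiples of $D$.
\end{lemma}

Each message is thus applied $D$ times. We compare the iterates with the path obtained from the same gradients without compression.

\begin{definition}
Let $\nu^{0}:=\omega^{0}$. For $s=0,D,2D,\dots$ and $1\le j\le D$, let
\begin{equation*}
\nu^{s+j}:=\nu^{s}-j\gamma G^{s},\quad G^{s}:=\frac{1}{M}\sum_{m=1}^{M}\nabla f_{m}(\omega^{s};\xi_{m}^{s}).
\end{equation*}
\end{definition}

\begin{lemma}
\label{lem:track}
For all $t\ge0$, we have $\|\nabla F(\omega^{t})-\nabla F(\nu^{t})\|_{2}\le\varepsilon$, where
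\begin{equation*}
\varepsilon^{2}:=\min\big\{2h\rho W,\ h^{2}\rho^{2}(V+W)\big\}.
\end{equation*}
\end{lemma}

One application of the smoothness inequality now controls all the iterates of a period.

\begin{lemma}
\label{lem:descent}
Let $h\le1/8$, let $s$ be a multiple of $D$, and let $s\le t<s+j\le s+D$. Then
\begin{equation*}
\E\|\nabla F(\omega^{t})\|^{2}\le\frac{2\,\E[F(\nu^{s})-F(\nu^{s+j})]}{j\gamma}+11\varepsilon^{2}+\frac{17}{8}hV.
\end{equation*}
\end{lemma}

\subsection{Main results}
The following is \cite[Theorem 1]{sasg}, with the meaning of ``properly'' made explicit.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{amp:1}--\ref{amp:3} hold and let the weights be proper. Take any $\beta_{1}\ge LD/2$, $c_{\gamma}>0$ and $T\ge1$, and run SASG with $\gamma=\min\{1/(5L+4+16\beta_{1}),\,c_{\gamma}/\sqrt{T}\}$. Then
\begin{equation}
\label{bound}
\begin{split}
&\frac{1}{T}\sum_{t=0}^{T-1}\E\|\nabla F(\omega^{t})\|^{2}\le\frac{2(5L+4+16\beta_{1})(F(\omega^{0})-F^{*})}{T}\\
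&\qquad\qquad+\frac{2(F(\omega^{0})-F^{*})}{c_{\gamma}\sqrt{T}}+\frac{2c_{\gamma}(a\sigma^{2}+bB^{2})}{M\sqrt{T}},
\end{split}
\end{equation}
where
\begin{align*}
a&:=10(L+1)+2DL+40\beta_{1},\\
b&:=(2L^{2}+16\beta_{1})(1-\delta)/\delta^{2}.
\end{align*}
\end{theorem}

No other weights can be allowed, even if they are chosen with knowledge of $\gamma$, $T$ and all the constants in the assumptions.

\begin{theorem}
\label{thm:sharp}
Fix $M\ge1$, $D\ge2$, $1\le k<d$ and positive constants $L,L_{m},\sigma_{m},B_{m}$. There exist $c>0$, convex losses satisfying Assumptions \ref{amp:1}--\ref{amp:3} with these constants, and a minimizer $\omega^0$ of $F$ with the following property. For all nonnegative weights that are not proper, SASG started at $\omega^0$ satisfies
\begin{equation*}
\frac{1}{T}\sum_{t=0}^{T-1}\E\|\nabla F(\omega^{t})\|^{2}\ge c
\end{equation*}
whenever $\gamma\le c$ and $\gamma T\ge1/c$. In particular, \eqref{bound} fails for large $T$, whatever constants $\beta_1$, $a$ and $b$ are used.
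\end{theorem}

For $D=1$ all weights are proper, so the two theorems cover every case.

\begin{remark}
The equations for the Lyapunov coefficients in \cite{sasg} add up to
\begin{equation*}
\beta_{1}=\frac{LD}{2}+\bigg[\frac{1}{2L}+\frac{2(L+1+4\beta_{1})}{(5L+4+16\beta_{1})^{2}}\bigg]\sum_{i=1}^{D}\frac{\alpha_{i}}{M^{2}}.
\end{equation*}
The right side is bounded and continuous for $\beta_1\ge0$, so a nonnegative root exists for all nonnegative weights. Every such root is at least $LD/2$, and is therefore allowed in Theorem~\ref{thm:main}. The choice $\beta_{1}=LD/2$ gives a bound that does not grow with the weights. It covers the scaling $\alpha_{i}=1/\gamma$ used in \cite{sasg} once $\gamma$ is small enough for \eqref{proper} to hold.
\end{remark}

\begin{remark}
\label{rem:gap}
Two steps in \cite{sasg} are not valid in general. First, the recursion for the auxiliary sequence there uses $e_{m}^{t+1}=e_{m}^{t-\tau}$ for a silent worker, whereas the algorithm gives $e_{m}^{t+1}=e_{m}^{t-\tau+1}$. Second, the proof of Lemma 3 there treats a noise term as centered inside a sum over the silent workers, although both that set and the delays depend on the samples. The example in Theorem~\ref{thm:sharp} has no compression error. It therefore isolates the second issue, and it applies to LASG-WK2 \cite{lasg} as well. It is a worst-case example and does not contradict the experiments of either paper.
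\end{remark}

\begin{remark}
\label{rem:repair}
Arbitrary weights become admissible if skipped gradients are accumulated, in the spirit of \cite{basu}. Change the algorithm so that a silent worker sets $e_{m}^{t+1}=g_{m}^{t}$ and contributes zero to \eqref{scheme}. Then $\nu^{t}:=\omega^{t}-\frac1M\sum_m e_m^{t}$ satisfies $\nu^{t+1}=\nu^{t}-\gamma G^{t}$, with $G^t$ now defined for all $t$. Each worker compresses at least once in any $D$ consecutive iterations, so \eqref{topk} below gives
\begin{equation*}
\|e_{m}^{t}\|\le\gamma\sum_{i=1}^{t}q^{\lfloor i/D\rfloor}\|\nabla f_{m}(\omega^{t-i};\xi_{m}^{t-i})\|.
\end{equation*}
Since $\sum_{i}q^{\lfloor i/D\rfloor}\le D(1+\rho)$, Lemma~\ref{lem:track} holds with $\varepsilon^{2}=h^{2}(1+\rho)^{2}(V+W)$. The proof of Lemma~\ref{lem:descent} applies to every $s$ with $j=1$. Summing gives \eqref{core} below with this $\varepsilon$, and hence the rate $\mathcal{O}(1/\sqrt{T})$.
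\end{remark}

\section{Proofs}
\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:schedule}}
\label{pf:schedule}
Suppose that all workers uploaded at time $s$ and that none has uploaded since. At time $s+r$, with $1\le r<D$, the last $r$ steps of \eqref{scheme} all equal one vector $u$. The left side of \eqref{test} is at most $\ell^{2}r^{2}\|u\|^{2}$, and the right side is at least $M^{-2}(\alpha_{1}+\dots+\alpha_{r})\|u\|^{2}$. By \eqref{proper}, all workers stay silent. At time $s+D$ they all upload, and the argument repeats.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:track}}
The operator $\Tk$ discards the $d-k$ smallest coordinates, so
\begin{equation}
\label{topk}
\|x-\Tk(x)\|\le q\|x\|.
\end{equation}
For a multiple $s$ of $D$, Lemma~\ref{lem:schedule} therefore gives
\begin{equation*}
\|e_{m}^{s+D}\|_{p}\le q\big(\|e_{m}^{s}\|_{p}+\gamma\|\nabla f_{m}(\omega^{s};\xi_{m}^{s})\|_{p}\big).
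\end{equation*}
The last norm is at most $B_{m}$ for $p=1$. As $\|\nabla F_{m}\|\le B_{m}$, it is at most $(\sigma_{m}^{2}+B_{m}^{2})^{1/2}$ for $p=2$. Let $e^{s}:=\frac{1}{M}\sum_{m}e_{m}^{s}$. Summing the geometric series and averaging over $m$ by Cauchy--Schwarz, we get
\begin{equation*}
\|e^{s}\|_{1}\le\gamma\rho\sqrt{W},\qquad\|e^{s}\|_{2}\le\gamma\rho\sqrt{V+W}.
\end{equation*}
At each step of the period starting at $s$, the server subtracts $\gamma G^{s}+e^{s}-e^{s+D}$. By induction,
\begin{equation*}
\omega^{s+j}-\nu^{s+j}=(D-j)\,e^{s}+j\,e^{s+D}\qquad(0\le j\le D).
\end{equation*}
Hence $X:=\nabla F(\omega^{t})-\nabla F(\nu^{t})$ satisfies $\|X\|_{1}\le h\rho\sqrt{W}$ and $\|X\|_{2}\le h\rho\sqrt{V+W}$. Finally, $\|\nabla F\|\le\sqrt{W}$ everywhere, so we also have $\|X\|_{2}^{2}\le2\sqrt{W}\|X\|_{1}\le2h\rho W$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:descent}}
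Put $Z:=\|\nabla F(\nu^{s})\|_{2}$ and $\Gamma:=\|G^{s}\|_{2}$. The samples drawn before time $s$ determine $\omega^s$ and $\nu^{s}$. Given those samples, $G^{s}$ has mean $\nabla F(\omega^{s})$ and variance at most $V$. Lemma~\ref{lem:track} then yields
\begin{equation*}
\Gamma^{2}\le(Z+\varepsilon)^{2}+V,\qquad\E\langle\nabla F(\nu^{s}),G^{s}\rangle\ge Z(Z-\varepsilon).
\end{equation*}
So the inequality $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac{L}{2}\|y-x\|^{2}$ gives
\begin{equation}
\label{drop}
\frac{2\,\E[F(\nu^{s})-F(\nu^{s+j})]}{j\gamma}\ge2Z(Z-\varepsilon)-h\Gamma^{2}.
\end{equation}
Passing from $\nu^{s}$ to $\nu^{t}$ and then to $\omega^{t}$ shows that $\|\nabla F(\omega^{t})\|_{2}\le Z+h\Gamma+\varepsilon$. By Cauchy--Schwarz and $h\le1/8$,
\begin{align*}
&\E\|\nabla F(\omega^{t})\|^{2}+h\Gamma^{2}\\
&\qquad\le(1+h)\big[(Z+\varepsilon)^{2}+h\Gamma^{2}\big]+h\Gamma^{2}\\
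&\qquad\le(1+3h+h^{2})(Z+\varepsilon)^{2}+(2+h)hV\\
&\qquad\le\tfrac{7}{5}(Z+\varepsilon)^{2}+\tfrac{17}{8}hV\\
&\qquad=2Z(Z-\varepsilon)+11\varepsilon^{2}+\tfrac{17}{8}hV-\tfrac{3}{5}(Z-4\varepsilon)^{2}.
\end{align*}
Drop the last term and apply \eqref{drop}.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}
Since $\gamma\le1/(16\beta_{1})$, we have $h\le1/8$. Sum Lemma~\ref{lem:descent} over $t<T$, taking $j=\min\{D,T-s\}$ in the period starting at $s$. The values of $F$ telescope, and
\begin{equation}
\label{core}
\frac{1}{T}\sum_{t=0}^{T-1}\E\|\nabla F(\omega^{t})\|^{2}\le\frac{2(F(\omega^{0})-F^{*})}{\gamma T}+11\varepsilon^{2}+\frac{17}{8}hV.
\end{equation}
This already gives the rate, and it remains to compare constants. If $\rho\ge11/2$, then $11\varepsilon^{2}\le22h\rho W\le4h\rho^{2}W$. Otherwise, $11\varepsilon^{2}\le\frac{11}{8}h\rho^{2}(V+W)\le\frac{1331}{32}hV+4h\rho^{2}W$. In both cases,
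\begin{equation*}
11\varepsilon^{2}+\tfrac{17}{8}hV\le44hV+4h\rho^{2}W\le2\gamma(aV+bW).
\end{equation*}
The last step uses $a\ge22LD$ and $b\ge8LDq^{2}/\delta^{2}\ge2LD\rho^{2}$, which holds because $\rho=q(1+q)/\delta\le2q/\delta$. Now \eqref{bound} follows from $\gamma\le c_{\gamma}/\sqrt{T}$ and $1/\gamma\le5L+4+16\beta_{1}+\sqrt{T}/c_{\gamma}$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}
We construct a problem on which only one kind of sample can fail the test, and that kind never pushes the iterate to the left.

\smallskip
\emph{The problem.}
Assume that $L_{1}=\ell$, and give all other workers the zero loss. Put
\begin{gather*}
\kappa:=\tfrac12\min\{\sigma_{1},B_{1}\},\qquad\lambda:=\min\{1/3,\,ML/\ell\},\\
\phi(x):=\max\{-1,\min\{1,\ell x/\kappa\}\}.
\end{gather*}
The sample $\xi$ of worker $1$ takes the values $-1,0,1$ with probabilities $\lambda,1-2\lambda,\lambda$. Its loss depends only on the first coordinate $x$ of $\omega$, vanishes at $x=0$, and has derivative
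\begin{equation*}
f'(x;\xi)=\kappa\big(\ind{\xi=1}\phi(x)-\xi\big).
\end{equation*}
Each loss is convex and $\ell$-smooth, $|f'|\le2\kappa$, and $F'=\lambda\kappa\phi/M$. So Assumptions \ref{amp:1}--\ref{amp:3} hold, and $\omega^{0}:=0$ minimizes $F$.

All gradients lie on the first axis, so there is no compression error. With $\eta:=\gamma\kappa/M$ and $s(t):=s_{1}(t)$, the update is
\begin{equation}
\label{walk}
x^{t+1}=x^{t}+\eta\big(\xi^{s(t)}-\ind{\xi^{s(t)}=1}\phi(x^{s(t)})\big).
\end{equation}
Every step has length at most $2\eta$. We take $\gamma\le M/(12D\ell)$, so that $\phi(x^{t})$ changes by at most $1/(6D)$ per step.

Call an upload time of worker $1$ \emph{forced} if it is $0$ or comes $D$ iterations after the previous one, and \emph{early} otherwise. The losses with $\xi\ne1$ are linear and always pass \eqref{test}. Hence the sample at an early time is $1$. Let $J$ count the early times in $[0,T-D]$, and set
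\begin{equation*}
S:=\sum_{t=0}^{T-1}\xi^{s(t)},\qquad\Phi:=\sum_{t=0}^{T-1}\E|\phi(x^{t})|.
\end{equation*}

\emph{Step 1: early uploads create drift.}
For every $t\ge0$,
\begin{equation*}
\xi^{s(t)}\ge\ind{t-D+1\text{ is early}}+\sum_{\substack{t-D<n\le t\\ n\ge0}}\ind{n\text{ is forced}}\,\xi^{n}.
\end{equation*}
Indeed, at most one of these indicators is nonzero, because no upload occurs in the $D-1$ iterations before a forced time. If $s(t)$ is forced, the two sides are equal. If it is early, the left side is $1$. Whether $n$ is forced is determined before $\xi^{n}$ is drawn, and $\E\xi^{n}=0$. Taking expectations and summing over $t<T$ gives
\begin{equation}
\label{s1}
\E S\ge\E J.
\end{equation}

\emph{Step 2: the iterate is bounded above.}
The step \eqref{walk} is positive only if $x^{s(t)}<\kappa/\ell$, and each message is used at most $D$ times. Hence $x^{t}\le\kappa/\ell+2D\eta$ for all $t$. Summing \eqref{walk} and dividing by $\eta$ gives
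\begin{equation}
\label{s2}
\E S\le\frac{M}{\ell\gamma}+2D+D\Phi.
\end{equation}

\emph{Step 3: early uploads are frequent near the minimizer.}
Choose $r<D$ for which \eqref{proper} fails. Suppose that $|\phi(x^{t})|\le1/2$, and that the samples from time $t$ on are $D$ zeros followed by $2D$ ones. Given the past, this pattern has probability at least $\lambda^{3D}$. We claim that $[t,t+3D)$ then contains an early time.

Throughout this interval $|\phi|<1$, so the iterate stays where $f'(\cdot;1)$ has slope $\ell$. Some $n\in[t,t+D)$ is an upload time, and its message is zero. While the iterate rests at $x^n$, the left side of \eqref{test} is zero. So it rests for $D$ steps, and the next upload is at $n+D$. That upload has sample $1$ and produces a step $u\ne0$. If no further upload occurs before time $n+D+r<t+3D$, the last $D$ steps at that time are $D-r$ zeros followed by $r$ copies of $u$. The test then reads
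\begin{equation*}
\ell^{2}r^{2}u^{2}\le M^{-2}(\alpha_{1}+\dots+\alpha_{r})u^{2},
\end{equation*}
which is false. This proves the claim.

Each early time lies in at most $3D$ such intervals. Sum over $0\le t\le T-4D$ and use $\mathbb{P}(|\phi(x^t)|\le1/2)\ge1-2\E|\phi(x^t)|$. With $\theta:=\lambda^{3D}/(3D)\le1$, we obtain
\begin{equation}
\label{s3}
\E J\ge\theta\,(T-4D-2\Phi).
\end{equation}

\emph{Conclusion.}
Inequalities \eqref{s1}--\eqref{s3} imply
\begin{equation*}
(D+2)\frac{\Phi}{T}\ge\theta-\frac{6D}{T}-\frac{M}{\ell\gamma T}.
\end{equation*}
If $\gamma\le c$ and $\gamma T\ge1/c$, then $T\ge1/c^2$, and the right side is at least $\theta/2$ for small $c$. By Jensen's inequality,
\begin{equation*}
\frac{1}{T}\sum_{t=0}^{T-1}\E\|\nabla F(\omega^{t})\|^{2}\ge\Big(\frac{\lambda\kappa\Phi}{MT}\Big)^{2}\ge\Big(\frac{\lambda\kappa\theta}{2M(D+2)}\Big)^{2}.
\end{equation*}
The last quantity is positive and does not depend on $\gamma$, $T$ or the weights. Decreasing $c$ if necessary completes the proof.\hfill$\blacksquare$

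\section{Conclusion}
The convergence theorem for SASG holds exactly for the weights satisfying \eqref{proper}. For these weights the algorithm is SGD with error feedback in which each message is applied $D$ times. A geometric series and one smoothness inequality per period then give the stated bound. For all other weights, the test can introduce a bias that persists as the learning rate tends to zero. A guarantee for uploads that actually adapt to the data therefore requires further assumptions, or a change to the algorithm such as the one in Remark~\ref{rem:repair}.

\end{document}
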